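# Minimax Contextual Swap Regret via Design Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual swap regret compares a forecaster with a separate regression fit on each of its prediction values. For affine fits in dimension $d$, the best known bound over $T$ rounds is $O(T^{1/3}(d\log T+\log(1/\delta))^{2/3})$, with probability $1-\delta$. We improve it to $O(T^{1/3}(d\log(d+1))^{2/3}+\log(1/\delta))$ against adaptive adversaries. At fixed dimension, the rate is therefore $T^{1/3}$ with no logarithmic factor. We also prove that the remaining $\log d$ is necessary. More generally, we determine the minimax regret up to absolute constants, simultaneously in the horizon, dimension, confidence, and comparator radius $1\le R\le T$. The upper bound spreads each forecast over nearby values, so that all their design matrices share one short description. The lower bound chooses contexts orthogonal to many ridge estimates at once.

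## 1 Introduction

An auditor who holds a forecaster's record can sort the rounds by prediction value and fit an affine function of the context in each bucket. The squared loss saved by these fits is the contextual swap regret (Garg et al., 2024). For parameters of norm at most $R$ and oblivious sequences, Anonymous (2026, Theorem 4) proves that, with probability $1-\delta$,

$$\mathrm{SReg}_T\le C_R\,T^{1/3}\bigl(d\log(C_RT)+\log(T/\delta)\bigr)^{2/3}.$$

The accompanying lower bound is $\Omega(T^{1/3}d^{2/3})$ for large $T$. The gap arises because every bucket is charged the $d\log T$ regret of online linear regression. Must each bucket pay this price?

We show that neither bound is tight. For $d\le T^{1/5}$, the right price per bucket is $d\log(d+1)$.

The logarithm in online regression pays for not knowing the final design matrix. A forecaster, however, decides which contexts enter which bucket. If it perturbs its predictions with heavy-tailed noise, neighboring buckets acquire comparable design matrices. A block of about $d$ buckets can then share one matrix. Describing that matrix relative to the previous block takes $O(d^2\log d)$ bits, or $O(d\log d)$ per bucket.

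We make three contributions.

- **An upper bound with no logarithm of the horizon.** Theorem 4 replaces $\log T$ by $\log(d+1)$ and $C_R$ by an absolute constant. Its confidence term is additive, and the adversary may be adaptive.
- **Matching lower bounds and the minimax rate.** Theorem 6 raises the known lower bound by a factor of up to $(\log d)^{2/3}$. For all $T\ge2$, $d\ge1$, $1\le R\le T$, and $\delta\le1/4$, the optimal guarantee at confidence $1-\delta$ is (Corollary 8)
$$\Theta\Bigl(\min\Bigl\{T,\ T^{1/3}\Bigl[d\log\Bigl(1+\min\Bigl\{d,\frac{R^{6/5}T^{2/5}}{d}\Bigr\}\Bigr)\Bigr]^{2/3}+\log\frac1\delta\Bigr\}\Bigr).$$
- **Optimal recalibration.** The case $d=1$ closes the logarithmic gap left by Hu, Tian & Yang (2026) for root-mean-square recalibration under square loss (Corollary 5).

## 2 Background and Motivation

**Contextual swap regret.** Luo et al. (2025) combine the reduction of Blum & Mansour (2007) with online Newton steps and obtain realized regret $\widetilde O(T^{3/5}d^{2/5})$. Anonymous (2026) reaches the exponent $1/3$ and identifies the expected rate $\min\{T^{1/3}d^{2/3},T^{3/5}\}$ up to logarithms and factors depending on $R$. Okoroafor (2026) proves $\widetilde O(T^{1/3}(\log|\mathcal H|)^{2/3})$ for finite classes $\mathcal H$ and Lipschitz proper losses. His exponential potential over swap maps already handles adaptive adversaries with an additive confidence term. Applying it to a cover of the affine ball brings back $d\log T$. Hu, Luo, Senapati & Sharan (2025) obtain $\widetilde O(T^{1/3})$ for the related objective of $\ell_2$ swap multicalibration.

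**Self-normalized sums.** The regret of one bucket is essentially a self-normalized sum. Gaussian mixtures bound such sums by a log-determinant (Abbasi-Yadkori et al., 2011). Lattimore (2023) shows, in continuous time, that covariates adapted to past noise make this bound tight; see also Chen et al. (2026). Our lower bound borrows that idea. Its Bernoulli labels, whose means are revealed by the context, follow Anonymous (2026) and Hu, Tian & Yang (2026).

**Algorithmic tools.** Our master is a form of defensive forecasting (Vovk et al., 2005), with a Gaussian mixture version of Okoroafor's potential. Sorting rounds by leverage recalls Auer (2002), and nets of covariance matrices appear in Jin et al. (2020). The new step is to use the forecaster's own randomization to make the *sequence* of design matrices compressible.

Table 1: **Realized regret for affine comparators**, at fixed $R$, large $T$, and $d\le T^{1/5}$.

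| Source | Upper bound | Lower bound |
|---|---|---|
| Luo et al. (2025) | $\widetilde O(T^{3/5}d^{2/5})$ | none |
| Anonymous (2026) | $O(T^{1/3}(d\log T+\log\frac1\delta)^{2/3})$ | $\Omega(T^{1/3}d^{2/3})$ in expectation |
| This paper | $O(T^{1/3}(d\log(d+1))^{2/3}+\log\frac1\delta)$ | matching, for every $\delta\le1/4$ |

## 3 Problem Setting

**Online protocol.** The learner knows $T\ge2$, $d\ge1$, and $R\ge1$. In round $t$, the adversary selects $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and $y_t\in[0,1]$. The learner sees $x_t$, draws $z_t\in[0,1]$, and then sees $y_t$. An *adaptive* adversary may use all draws from earlier rounds. An *oblivious* adversary fixes the sequence in advance.

**Comparators and regret.** Put $D=d+1$ and $u_t=(x_t,1)$, so that $\|u_t\|^2\le2$. The realized regret is

$$\mathrm{SReg}_T=\sum_{p\in\{z_1,\dots,z_T\}}\ \sup_{\|\theta\|\le R}\ \sum_{t:z_t=p}\bigl[(p-y_t)^2-(\theta^\top u_t-y_t)^2\bigr]\in[0,T].$$

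This is the benchmark of Anonymous (2026).

**The rate.** Define

$$d_*=R^{6/5}T^{2/5},\qquad \kappa=\min\bigl\{T,\ d\log(1+\min\{d,d_*/d\})\bigr\},\qquad \rho=T^{1/3}\kappa^{2/3}.$$

Since $\frac12\min\{1,x\}\le\log(1+x)\le x$ for $x\ge0$,

$$\tfrac12\min\{d,d_*,T\}\le\kappa\le\min\{d_*,T\}.\tag{1}$$

Thus $\rho\le T^{1/3}(d\log(d+1))^{2/3}$ and $\rho\le R^{4/5}T^{3/5}$. We write $\|w\|_A^2=w^\top Aw$. The letters $c,C$ denote positive absolute constants.

## 4 Algorithm and Upper Bound

**The master.** Bucket $j\in[N]$ has prediction value $p_j=(j-\frac12)/N$. If $j_t$ is the bucket used in round $t$, set

$$S_{j,t}=\sum_{s\le t:\,j_s=j}(y_s-p_j)u_s,\qquad V_{j,t}=\sum_{s\le t:\,j_s=j}u_su_s^\top.$$

We drop the time index when $t=T$.

The master takes two inputs. The first is a *rounding rule*. Given the past and $x_t$, this rule assigns to each center $i\in[N]$ a distribution $K_t(i,\cdot)$ over buckets and a price $\tau_t(i)$ satisfying

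$$\sum_jK_t(i,j)(\mu-p_j)^2\le\tau_t(i)\qquad\text{for all }\mu\in[(i-1)/N,\,i/N].\tag{2}$$

The second is a fixed finite family $\mathcal A$ of tuples $\Pi=(\Pi_1,\dots,\Pi_N)$ of positive definite matrices. These are guesses for the final design matrices. The potential is

$$W_t=\frac1{|\mathcal A|}\sum_{\Pi\in\mathcal A}\prod_{j=1}^N\frac{\exp\bigl(\frac12\|S_{j,t}\|^2_{(V_{j,t}+\Pi_j)^{-1}}\bigr)}{\det(I+\Pi_j^{-1}V_{j,t})^{1/2}}.$$

Let $W_t(j,y)$ be the value it would take if $j_t=j$ and $y_t=y$.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Observe $x_t$ and obtain $K_t,\tau_t$ from the rounding rule.
> 2. Choose a distribution $q_t$ on $[N]$ minimizing $\max_{y\in\{0,1\}}\sum_{i,j}q_t(i)e^{-\tau_t(i)}K_t(i,j)W_t(j,y)$.
> 3. Draw $i_t\sim q_t$ and $j_t\sim K_t(i_t,\cdot)$. Predict $p_{j_t}$ and observe $y_t$.

**Lemma 1 (Regret from a correct guess).** *Fix $\lambda>0$ and $\delta\in(0,1)$. Against any adaptive adversary, with probability at least $1-\delta$, every $\Pi\in\mathcal A$ with $\Pi_j\preceq\lambda I+V_j$ for all $j$ satisfies*

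$$\mathrm{SReg}_T\le4N\lambda R^2+2\sum_j\log\det(I+\Pi_j^{-1}V_j)+4\sum_t\tau_t(i_t)+4\log\frac{|\mathcal A|}\delta.$$

The single guess $\Pi_j=R^{-2}I$ costs $O(d\log(RT))$ per bucket. We now arrange for a small family to contain a much better guess.

**Smoothing the designs.** Set

$$\lambda=R^{-2},\qquad \ell=D\lceil\log_2(3TR^2)\rceil,\qquad L=\ell^2.$$

Let $N$ be the least multiple of $L$ with $N\ge(T/(D\log D))^{1/3}$, and put $\varepsilon=1/(100N\ell)$. Split $[N]$ into *regions* of $L$ consecutive buckets, and each region into *blocks* of $D$ consecutive buckets. Every bucket keeps an auxiliary matrix $\Gamma_j$, initially $\lambda I$. For a center $i$ in region $J$, there are two cases.

- *Ordinary.* Suppose $u_t^\top\Gamma_j^{-1}u_t\le\varepsilon$ for all $j\in J$. Take $K_t(i,j)\propto(1+|i-j|)^{-4}$ on $J$ and $\tau_t(i)=3/N^2$.
- *Novel.* Otherwise, define the *depth* $s$ as the least index in $J$ with $u_t^\top\Gamma_s^{-1}u_t>\varepsilon$. Put mass $1/L$ on every $j\in J$ with $j\le s$, and add the remaining mass to $\min J$. Take $\tau_t(i)=L^2/N^2$.

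A round has the type of its drawn center $i_t$. After a novel round with region $J$ and depth $s$, add $u_tu_t^\top/L$ to every $\Gamma_j$ with $j\in J$ and $j\le s$.

The ordinary case makes the expected designs of nearby buckets comparable. The novel case handles contexts so influential that a single draw could separate a realized design from its expectation.

**Lemma 2 (Cost of smoothing).** *This rule satisfies (2), and on every run $\sum_t\tau_t(i_t)\le3T/N^2+100\ell^8$.*

**The guesses.** For positive definite matrices, let $\operatorname{rat}(A,A')$ be the least $a\ge1$ with $A/a\preceq A'\preceq aA$. This ratio is symmetric and submultiplicative. Let $\mathcal N$ be a maximal subset of

$$\mathcal M=\{A:\lambda I\preceq A\preceq3TI\}$$

that contains $\lambda I$ and has all pairwise ratios above $2$. Put $\chi=200(2D)^4$.

Consider the sequences $A_1,\dots,A_{N/D}\in\mathcal N$ with $A_1=\lambda I$ in which $\operatorname{rat}(A_b,A_{b+1})>\chi$ for at most $2N/\ell$ indices $b$. We call these indices *jumps*. Each such sequence defines a tuple by $\Pi_j=A_b/\chi$ for $j$ in block $b$. Let $\mathcal A$ be the family of these tuples.

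**Lemma 3 (The designs have a short description).** *We have $\log|\mathcal A|\le CND\log D$. Against any adaptive adversary, with probability at least $1-e^{-N\ell}$, some $\Pi\in\mathcal A$ satisfies $\Pi_j\preceq\lambda I+V_j$ for all $j$ and*

$$\sum_j\log\det(I+\Pi_j^{-1}V_j)\le CND\log D.$$

Together, the three lemmas leave the balance $T/N^2+ND\log D$.

**Theorem 4 (Main bound).** *For every $T\ge2$, $d\ge1$, and $R\ge1$, the following bounds hold against every adaptive adversary, for every $\delta\in(0,1)$, with probability at least $1-\delta$. Neither learner depends on $\delta$.*

*(a) Algorithm 1 with the above rule and family satisfies*

$$\mathrm{SReg}_T\le C\Bigl(T^{1/3}\bigl(d\log(d+1)\bigr)^{2/3}+\bigl(d\log(RT)\bigr)^8+\log\tfrac1\delta\Bigr).$$

*(b) If $R\le T$, an instance of Algorithm 1 selected from $(T,d,R)$ satisfies*

$$\mathrm{SReg}_T\le C\bigl(\rho+\log\tfrac1\delta\bigr).$$

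For $T<R$, the regret is at most $R$. Part (b) therefore covers all horizons if the constant may depend on $R$, as it does in Anonymous (2026).

**Corollary 5 (Recalibration).** *Suppose a hint $x_t\in[0,1]$ precedes each prediction. Let $n_p$ and $\bar y_p$ be the count and mean label of the rounds with $z_t=p$, and let $\mathcal K_2^2=\frac1T\sum_pn_p(p-\bar y_p)^2$. Some learner guarantees*

$$\mathbb E\,\mathcal K_2\le CT^{-1/3},\qquad \mathbb E\,\frac1T\sum_t\bigl[(z_t-y_t)^2-(x_t-y_t)^2\bigr]\le CT^{-2/3}.$$

Hu, Tian & Yang (2026) obtain these rates up to a logarithmic factor and prove a lower bound of the same order as Corollary 5.

## 5 Lower Bounds and Minimax Rate

**Theorem 6 (Matching lower bound).** *For every $T\ge2$, $d\ge1$, $R\ge1$, and every randomized learner, some oblivious sequence with binary labels gives $\mathbb P[\mathrm{SReg}_T\ge c\rho]\ge1/2$.*

**Proof mechanism.** We place cells about $\gamma$ apart on the prediction line and fit each cell's label noise by ridge regression. The difficulty is that the learner can send a round to another cell, whose fit may be very inaccurate on that context. This could erase the auditor's gain.

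We therefore arrange the cells in groups of order $d$ and choose each context orthogonal to all current fits in its group. Other groups are at distance of order $d\gamma$. Sending a round there costs the learner more than it costs the auditor, as long as the contexts have grown by at most a factor $\sqrt d$. This leaves room for order $\log d$ doublings, each worth order $d$ regret per cell.

**Proposition 7 (Confidence lower bound).** *For every integer $1\le n\le T$ and every learner, some oblivious sequence with binary labels gives $\mathbb P[\mathrm{SReg}_T\ge n/4]\ge2^{-n}$.*

**Minimax regret.** Let $\mathcal V$ be the minimax expected regret. Let $\mathcal Q_\delta$ be the infimum of all $r$ for which some learner ensures $\mathbb P[\mathrm{SReg}_T>r]\le\delta$ against every adversary.

**Corollary 8 (Minimax rate).** *For $T\ge2$, $d\ge1$, $1\le R\le T$, and $0<\delta\le1/4$,*

$$\mathcal V=\Theta(\rho),\qquad \mathcal Q_\delta=\Theta\bigl(\min\{T,\ \rho+\log(1/\delta)\}\bigr).$$

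*The constants are absolute, and the statement holds for both oblivious and adaptive adversaries.*

## 6 Conclusion

Buckets can share the cost of learning their design matrices. This removes the horizon logarithm from affine contextual swap regret and leaves a dimension logarithm that no learner can avoid.

The result concerns rates, and we have not optimized the constants. Given $\mathcal N$, a forward recursion over blocks evaluates $W_t$, with the current matrix and the number of jumps as its state. This takes $(RT)^{O(d^2)}$ operations, which is polynomial only at fixed dimension. Attaining the same rate in time polynomial in both $d$ and $T$ remains open.

## A Proof of Main Theorem

### A.1 Proof of Lemma 1

Draw $\Pi$ uniformly from $\mathcal A$, and then draw independent $w_j\sim N(0,\Pi_j^{-1})$. Gaussian integration gives

$$W_t=\mathbb E_w\exp\sum_j\bigl(w_j^\top S_{j,t}-\tfrac12w_j^\top V_{j,t}w_j\bigr).$$

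Playing bucket $j$ against outcome $y$ multiplies the integrand by $\exp(v(y-p_j)-v^2/2)$, where $v=w_j^\top u_t$. For $y\sim\mathrm{Bernoulli}(\mu)$, Hoeffding's lemma bounds the mean of this factor by

$$\exp\bigl(v(\mu-p_j)-\tfrac38v^2\bigr)\le\exp\bigl(\tfrac23(\mu-p_j)^2\bigr)\le1+(\mu-p_j)^2.$$

The last step uses convexity and $e^{2/3}<2$. By (2), every $\mu\in[0,1]$ therefore has a center $i$ with

$$e^{-\tau_t(i)}\sum_jK_t(i,j)\,\mathbb E_yW_t(j,y)\le W_{t-1}.$$

By the minimax theorem, the value in step 2 of Algorithm 1 is at most $W_{t-1}$. Since $W_t(j,y)$ is convex in $y$, the same $q_t$ works for all $y\in[0,1]$. Hence $W_t\exp(-\sum_{s\le t}\tau_s(i_s))$ is a nonnegative supermartingale starting at one. By Markov's inequality, with probability at least $1-\delta$, all $\Pi\in\mathcal A$ satisfy

$$\sum_j\|S_j\|^2_{(V_j+\Pi_j)^{-1}}\le\sum_j\log\det(I+\Pi_j^{-1}V_j)+2\sum_t\tau_t(i_t)+2\log\frac{|\mathcal A|}\delta.\tag{A.1}$$

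For a comparator $\theta$ in bucket $j$, put $w=\theta-(0,\dots,0,p_j)$, so that $\|w\|\le2R$. Its gain is

$$2w^\top S_j-w^\top V_jw\le\|S_j\|^2_{(V_j+\lambda I)^{-1}}+4\lambda R^2.$$

If $\Pi_j\preceq\lambda I+V_j$, then $(V_j+\lambda I)^{-1}\preceq2(V_j+\Pi_j)^{-1}$. Sum over $j$ and apply (A.1). □

### A.2 Proof of Lemma 2

In the ordinary case, $|\mu-p_j|\le(1+|i-j|)/N$ and the normalizing sum of the kernel is at least one. Thus (2) follows from $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<3$. In the novel case, $|\mu-p_j|\le L/N$ throughout the region.

Every $\Gamma_j$ stays in $\mathcal M$. Determinants in $\mathcal M$ differ by a factor of at most $(3TR^2)^D\le2^\ell$. A novel round of depth $s$ multiplies $\det\Gamma_s$ by at least $1+\varepsilon/L\ge2^{\varepsilon/L}$. Each of the $N$ depths therefore occurs at most $\ell L/\varepsilon$ times. The novel rounds have total price at most $(N\ell L/\varepsilon)(L^2/N^2)=100\ell^8$. □

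### A.3 Proof of Lemma 3

**Counting guesses.** For any positive definite $A$ and $a\ge1$,

$$\#\{A'\in\mathcal N:\operatorname{rat}(A,A')\le a\}\le(3a^2)^{D^2}.\tag{A.2}$$

To see this, apply the congruence taking $A$ to $I$, which preserves ratios. The matrices being counted then lie between $I/a$ and $aI$. Two of them within operator distance $1/a$ would have ratio at most $2$. They thus form a $1/a$-separated subset of a ball of radius $a$, in a normed space of dimension at most $D^2$. Comparing volumes gives (A.2).

Taking $A=\lambda I$ and $a=3TR^2$ shows that $|\mathcal N|\le2^{3D\ell}$. Choose the set of jumps first and then the successive matrices. This gives

$$|\mathcal A|\le2^{N/D}\,(3\chi^2)^{ND}\,\bigl(2^{3D\ell}\bigr)^{2N/\ell},$$

so $\log|\mathcal A|\le CND\log D$.

**Most blocks are good.** From now on, $\Gamma_j$ denotes the final value. Within a region, these matrices decrease with $j$ in the semidefinite order. Call a block $\{r+1,\dots,r+D\}$ *good* if it is not the first in its region and $\Gamma_r\preceq2\Gamma_{r+D}$. Call it *bad* otherwise.

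Over the blocks of a region after the first, the ratios $\det\Gamma_r/\det\Gamma_{r+D}$ are at least one and have product at most $2^\ell$. For a bad block, the ratio exceeds two. Including its first block, a region thus has at most $\ell$ bad blocks. There are at most $N/\ell$ in total.

**Expected designs vary slowly.** Write $P_t(j)=K_t(i_t,j)$ and define

$$H_j=\lambda I+\sum_tP_t(j)u_tu_t^\top,\qquad \widehat H_j=\lambda I+V_j.$$

Both lie in $\mathcal M$. If $j$ is not the first bucket of its region, then

$$H_j=\Gamma_j+\sum_{t\text{ ordinary}}P_t(j)u_tu_t^\top.$$

Let $j,j'$ lie in one good block or in two adjacent good blocks. They then share a region, and $\operatorname{rat}(\Gamma_j,\Gamma_{j'})\le4$. On ordinary rounds, the inequality $1+|i-j'|\le(1+|i-j|)(1+|j-j'|)$ gives $P_t(j)\le(2D)^4P_t(j')$, and symmetrically. Therefore

$$\operatorname{rat}(H_j,H_{j'})\le(2D)^4.\tag{A.3}$$

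Now let $j$ belong to a good block $\{r+1,\dots,r+D\}$. A round with $P_t(j)>0$ has its center in the region of $j$, and it is either ordinary or of depth greater than $r$. In both cases $u_t^\top\Gamma_r^{-1}u_t\le\varepsilon$, because this held in round $t$ and $\Gamma_r$ only grows. Since $H_j\succeq\Gamma_{r+D}\succeq\Gamma_r/2$,

$$u_t^\top H_j^{-1}u_t\le2\varepsilon\qquad\text{whenever }P_t(j)>0.\tag{A.4}$$

**Realized designs follow expected designs.** Fix a Euclidean net of the radius-$R$ ball in $\mathbb R^D$, with mesh $1/(10\sqrt{3T})$ and size at most $(1+20R\sqrt{3T})^D\le2^{3\ell}$. For a net point $w'$ and any bucket $j$, put

$$\phi_t=\min\Bigl\{1,\frac{(w'^\top u_t)^2}{3\varepsilon}\Bigr\},\qquad X=\sum_t\mathbf 1\{j_t=j\}\phi_t,\qquad \bar X=\sum_tP_t(j)\phi_t.$$

Given the past, $u_t$, and $i_t$, the $t$th summand of $X$ lies in $[0,1]$ and has mean $P_t(j)\phi_t$. Hence $\mathbb E\exp(sX-(e^s-1)\bar X)\le1$ for $s=\pm1$. Markov's inequality gives

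$$X\le2\bar X+5N\ell,\qquad \bar X\le2X+10N\ell\tag{A.5}$$

for all $j$ and $w'$, except with probability $2N2^{3\ell}e^{-5N\ell}\le e^{-N\ell}$. Assume that (A.5) holds.

Take $j$ in a good block and $w$ with $\|w\|_{H_j}=1$. Then $\|w\|\le R$, so some net point $w'$ is within $0.1$ of $w$ in both the $H_j$ and $\widehat H_j$ norms. By (A.4), $(w'^\top u_t)^2\le1.21\cdot2\varepsilon<3\varepsilon$ whenever $P_t(j)>0$. The truncation in $\phi_t$ is therefore inactive. Multiplying (A.5) by $3\varepsilon$ yields

$$\|w'\|_{\widehat H_j}^2\le2\|w'\|_{H_j}^2+0.15,\qquad \|w'\|_{H_j}^2\le2\|w'\|_{\widehat H_j}^2+0.3.$$

As $\|w'\|_{H_j}\in[0.9,1.1]$, we obtain $\|w\|_{\widehat H_j}\in[0.4,1.8]$. Thus $\operatorname{rat}(H_j,\widehat H_j)\le7$. For the pairs in (A.3),

$$\operatorname{rat}(\widehat H_j,\widehat H_{j'})\le49(2D)^4\le\chi/4.\tag{A.6}$$

**Choosing the guess.** For a good block $b$, maximality of $\mathcal N$ provides $A_b\in\mathcal N$ within ratio $2$ of $\widehat H_j$ at the first bucket $j$ of the block. For a bad block, take $A_b=\lambda I$. By (A.6), jumps occur only next to bad blocks. There are at most $2N/\ell$ of them, so the sequence defines some $\Pi\in\mathcal A$.

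In a good block, (A.6) gives $\Pi_j\preceq\widehat H_j\preceq\chi^2\Pi_j$. The log-determinant of bucket $j$ is then at most $D\log(1+\chi^2)$. In a bad block, $\Pi_j=\lambda I/\chi\preceq\widehat H_j$, and

$$\log\det(I+\chi V_j/\lambda)\le\ell+D\log\chi.\tag{A.7}$$

At most $ND/\ell$ buckets lie in bad blocks. Summing proves the lemma. □

### A.4 Proof of Theorem 4

**Part (a).** If $\delta\ge2e^{-N\ell}$, combine Lemma 1 at level $\delta/2$ with Lemmas 2 and 3. Otherwise $N\ell<\log(2/\delta)$. In that case, apply Lemma 1 to the constant sequence $A_b=\lambda I$, using (A.7) in every bucket. Both cases give

$$\mathrm{SReg}_T\le C\bigl(T/N^2+ND\log D+\ell^8+\log(2/\delta)\bigr).$$

By the choice of $N$, the first two terms sum to at most $2T^{1/3}(D\log D)^{2/3}+\ell^4$. Finally, $\ell\le Cd\log(RT)$.

**Part (b).** If $\kappa=T$, then $\rho=T$ and there is nothing to prove. Assume $\kappa<T$.

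If $d\le T^{1/30}$, then $d^2\le d_*$ and $\kappa=d\log(1+d)$. Also $(d\log(RT))^8\le T^{4/15}(2\log T)^8\le CT^{1/3}$. Part (a) gives the claim.

If $d>T^{1/30}$, put $s=d_*/d$. Then $s\le T^{8/5}\le d^{48}$, so $d\log(1+s)\le48\kappa$. Run Algorithm 1 with

$$N=\lceil(T/\kappa)^{1/3}\rceil,\qquad \lambda=\kappa/R^2,\qquad K_t(i,i)=1,\qquad \tau_t(i)=N^{-2},$$

and the single guess $\Pi_j=\lambda I$. Since $\kappa<T$, we have $\kappa\ge\frac12\min\{d,d_*\}$. Using $d_*^{5/3}=R^2T^{2/3}$,

$$\frac{2T}{ND\lambda}\le2s\,(d_*/\kappa)^{2/3}\le4\max\{s,s^2\}.$$

Concavity of the logarithm and $\sum_j\operatorname{tr}V_j\le2T$ now give

$$\sum_j\log\det(I+V_j/\lambda)\le ND\log\Bigl(1+\frac{2T}{ND\lambda}\Bigr)\le4ND\log(1+s)\le CN\kappa.$$

Lemma 1 bounds the regret by $C(N\kappa+T/N^2+\log(1/\delta))$, and $N\kappa+T/N^2\le3\rho$. □

### A.5 Proof of Corollary 5

Take $d=R=1$. Integrating the tail in Theorem 4(b) gives $\mathbb E\,\mathrm{SReg}_T\le CT^{1/3}$. The constant comparators $\bar y_p$ show that $T\mathcal K_2^2\le\mathrm{SReg}_T$, and Jensen's inequality gives the first claim. The comparator $f(x)=x$ in every bucket gives the second. □

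## B Proof of the Lower Bounds

Each instance below is drawn independently of the learner's random seed. Averaging then yields one deterministic oblivious sequence with the same probability bound. We write $x^{(1)}$ for the first coordinate of $x$.

### B.1 Proof of Proposition 7

Use $(x_t,y_t)=(0,0)$ for $T-n$ rounds. Then use $x_t=(1,0,\dots,0)$ with independent fair binary labels. With probability $2^{-n}$, each of these last labels equals $\mathbf 1\{z_t\le1/2\}$. On that event, the learner loses at least $n/4$. The auditor loses nothing by using $f(x)=x^{(1)}$ at values $p\le1/2$ and $f=0$ elsewhere. □

Taking $n=1$ proves Theorem 6 for $T$ below any absolute constant, since $\rho\le T$. We assume from now on that $T$ is sufficiently large.

### B.2 Common notation

Both remaining instances have $m$ cells with *anchors* $a_i\in[1/4,3/4]$. The anchors are at least $2\gamma$ apart, where $\gamma=1/(20m)$. A fixed schedule assigns a cell $i_t$ to round $t$. The labels $y_t\sim\mathrm{Bernoulli}(a_{i_t})$ are independent, and $x_t^{(1)}=2a_{i_t}-1$.

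Let $j_t$ index the anchor nearest to $z_t$, with a fixed rule for ties. Put

$$\xi_t=y_t-a_{i_t},\qquad e_t=z_t-a_{i_t},\qquad B=\sum_te_t^2.$$

If $j_t\ne i_t$, then $|e_t|\ge\gamma$. The auditor will use one comparator $f_j$ for all prediction values nearest to $a_j$. If $f_{j_t}(x_t)=a_{i_t}+\alpha g_t$, expanding the squares gives

$$\mathrm{SReg}_T\ge B-2\sum_te_t\xi_t+2\alpha\sum_tg_t\xi_t-\alpha^2\sum_tg_t^2.\tag{B.1}$$

Let $\mathcal G_t$ be generated by the learner's seed and $y_1,\dots,y_t$. For predictable $\beta_t$ and fixed $\eta>0$, Hoeffding's lemma and Markov's inequality show that, with probability at least $1-\delta'$,

$$\sum_t\beta_t\xi_t\le\frac\eta8\sum_t\beta_t^2+\frac1\eta\log\frac1{\delta'}.\tag{B.2}$$

### B.3 The instance for $d\ge5$

Let $m\le T$ and $4\le k\le d-1$ be powers of two. Put

$$b=\min\{m,k/4\},\qquad n=\lceil T/m\rceil,\qquad \Lambda=e^{2n\gamma^2/k},\qquad \mathcal E=T\gamma^2.$$

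Section B.5 chooses $m$ and $k$ so that

$$\Lambda\le k,\qquad k\Lambda\gamma^2\le R^2,\qquad \Lambda+n\gamma^2\le2^{-14}\mathcal E.\tag{B.3}$$

**Schedule.** Form $m/b$ groups of $b$ cells. Cell $r\in\{0,\dots,b-1\}$ of group $g\in\{0,\dots,m/b-1\}$ has anchor $\frac14+(10bg+2r)\gamma$. Play the groups in order. Each group has $n$ sweeps, and a sweep visits each of its cells once. Stop after $T$ rounds.

Call round $t$ *near* if $i_t$ and $j_t$ are in the same group, and *far* otherwise. If there are several groups, then $b=k/4$ and the groups are more than $2k\gamma$ apart. Hence $|e_t|\ge k\gamma$ on far rounds.

**Design vectors.** Each cell has an estimate $\theta_i\in\mathbb R^k$, initially zero. Each group starts with $M_0=I_k$. Before sweep $l$, choose $v_l$ by a fixed rule so that:

1. it lies in the span of $k/2+1$ orthonormal eigenvectors of $M_{l-1}$ with the smallest eigenvalues;
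2. it is orthogonal to $\theta_i$ and to $M_{l-1}^{-1}\theta_i$ for every cell $i$ of the group;
3. $v_l^\top M_{l-1}^{-1}v_l=\gamma^2$.

Such a vector exists because item 2 imposes at most $2b\le k/2$ linear constraints. Set

$$M_l=M_{l-1}+v_lv_l^\top,\qquad h_l=M_l^{-1}v_l=\frac{M_{l-1}^{-1}v_l}{1+\gamma^2}.$$

For a round $t$ in sweep $l$, write $v(t),h(t),M(t)$ for $v_l,h_l,M_l$. These are $\mathcal G_{t-1}$-measurable. The context is

$$x_t=\Bigl(2a_{i_t}-1,\ \frac{\sqrt k}{2R}\,v(t),\ 0,\dots,0\Bigr).$$

After the round, add $\xi_th(t)$ to $\theta_{i_t}$. Let $\theta_{i,t}$ denote the estimate after round $t$. The contexts depend only on earlier labels, so the whole sequence can be drawn before play.

**Feasibility.** All eigenvalues of $M_{l-1}$ are at least one, and $\det M_{l-1}=(1+\gamma^2)^{l-1}\le\Lambda^{k/2}$. Its $(k/2+1)$st smallest eigenvalue is thus at most $\Lambda$. Items 1 and 3 give

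$$\|v_l\|^2\le\Lambda\gamma^2.\tag{B.4}$$

By (B.3), $\|x_t\|^2\le1/2$.

The Sherman–Morrison formula gives $M_{l-1}^{-1}-M_l^{-1}=(1+\gamma^2)h_lh_l^\top$. Summing within a group,

$$\sum_{l'\ge l}h_{l'}h_{l'}^\top\preceq M_{l-1}^{-1}\preceq I_k.\tag{B.5}$$

By item 2, every increment of $\theta_i$ is orthogonal to its current value. Hence, on every run,

$$\|\theta_{i,t}\|^2\le\sum_l\|h_l\|^2\le k.\tag{B.6}$$

Let $\alpha=2^{-9}$. The comparator $f_j$ has intercept $1/2$ and slope $\bigl(\frac12,\frac{2\alpha R}{\sqrt k}\theta_{j,T},0,\dots,0\bigr)$. Its squared parameter norm is at most $\frac12+4\alpha^2R^2\le R^2$. Thus (B.1) holds with $g_t=\theta_{j_t,T}^\top v(t)$.

### B.4 The auditor's gain

Let $U_{j,t}=\sum_{s\le t:\,j_s=j}\xi_sv(s)$ and $c_t=\theta_{j_t,t-1}^\top v(t)$. Split the increments of $\theta_{j_t,T}$ into those before, at, and after time $t$. Exchanging the order of summation in the last part gives

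$$\sum_tg_t\xi_t=\sum_tc_t\xi_t+Y+Z,$$

where

$$Y=\frac{\gamma^2}{1+\gamma^2}\sum_{t:\,j_t=i_t}\xi_t^2,\qquad Z=\sum_t\xi_t\,h(t)^\top U_{i_t,t-1}.$$

**The diagonal term.** Always $\xi_t^2\ge1/16$, and at most $B/\gamma^2$ rounds have $j_t\ne i_t$. Therefore $Y\ge(\mathcal E-B)/32$.

**The predictable term.** We claim that $|c_t|\le|e_t|$.

- If $j_t=i_t$, item 2 gives $c_t=0$.
- On other near rounds, only an increment from the current sweep can contribute. Thus $|c_t|\le\gamma^2\le|e_t|$.
- On far rounds, (B.4) and (B.6) give $|c_t|\le\sqrt{k\Lambda}\,\gamma\le k\gamma\le|e_t|$.

Apply (B.2) with $\eta=1/4$. With probability at least $7/8$,

$$2\sum_t(e_t-\alpha c_t)\xi_t\le B/2+9.$$

**The quadratic term.** On far rounds, the same estimate gives $|g_t|\le|e_t|$. On a near round in sweep $l$, item 2 shows that $g_t=\sum_s\xi_sh(s)^\top v(t)$. Here $s$ ranges over the visits to cell $j_t$ in sweeps $l,l+1,\dots$. At most one of these visits precedes $t$. Given $\mathcal G_{t-1}$, that term is known and the others are martingale differences. By orthogonality and (B.5),

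$$\mathbb E[g_t^2\mid\mathcal G_{t-1}]\le v_l^\top M_{l-1}^{-1}v_l=\gamma^2.$$

Whether a round is near is $\mathcal G_{t-1}$-measurable. Markov's inequality on the near rounds therefore gives $\sum_tg_t^2\le B+8\mathcal E$ with probability at least $7/8$.

**The term $Z$.** During the rounds of the group containing $j$, write $U_{j,t}=U_j^\circ+U'_{j,t}$. The part $U_j^\circ$ collects the rounds before that group began. By (B.5), martingale orthogonality, and (B.4),

$$\mathbb E\sum_t\bigl(h(t)^\top U_{i_t}^\circ\bigr)^2\le\sum_j\mathbb E\|U_j^\circ\|^2\le T\Lambda\gamma^2=\Lambda\mathcal E.$$

Put $\Phi_{j,t}=\|U'_{j,t-1}\|^2_{M(t)^{-1}}$, which is zero when the group begins. Within the group, $M(t)$ is predictable and nondecreasing, so

$$\mathbb E[\Phi_{j,t+1}\mid\mathcal G_{t-1}]\le\Phi_{j,t}+\gamma^2\mathbf 1\{j_t=j\}.$$

Hence $\mathbb E\Phi_{j,t}\le\gamma^2\,\mathbb E\#\{s\le T:j_s=j\}$. Cauchy–Schwarz gives $(h(t)^\top U'_{j,t-1})^2\le\gamma^2\Phi_{j,t}$. Each cell is visited at most $n$ times, so

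$$\mathbb E\sum_t\bigl(h(t)^\top U'_{i_t,t-1}\bigr)^2\le n\gamma^4T=n\gamma^2\mathcal E.$$

The summands of $Z$ are martingale differences, and $\mathbb E[\xi_t^2\mid\mathcal G_{t-1}]\le1/4$. Consequently,

$$\mathbb EZ^2\le\tfrac12(\Lambda+n\gamma^2)\mathcal E\le2^{-15}\mathcal E^2.$$

By Chebyshev's inequality, $|Z|\le\mathcal E/64$ with probability at least $7/8$.

**Combining the terms.** With probability at least $5/8$, (B.1) yields

$$\mathrm{SReg}_T\ge\frac B2-9+2\alpha\Bigl(\frac{\mathcal E-B}{32}-\frac{\mathcal E}{64}\Bigr)-\alpha^2(B+8\mathcal E)\ge2^{-15}\mathcal E-9.\tag{B.7}$$

### B.5 Parameters

Let $m$ be the power of two in $[2^{16}(T/\kappa)^{1/3},\,2^{17}(T/\kappa)^{1/3})$. Then $m\ge2^{16}$ and $\mathcal E\ge2^{-43}\rho\ge cT^{1/3}$. For large $T$, we have $m\le T$, and so $n\le2T/m$.

Put $d'=\min\{d,d_*,T\}$, which is at least $5$ for large $T$. Let $k$ be the largest power of two with $k\le d'-1$. Then $k\ge4$ and $d'\le3k$. Set $q=\min\{k,d_*/k\}\ge1$. We claim that

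$$\kappa\le9k\log(1+q).$$

If $d'=d$, this follows from $\min\{d,d_*/d\}\le3q$ and $\log(1+3q)\le3\log(1+q)$. Otherwise, (1) gives $\kappa\le d'\le3k\le9k\log2$.

Since $2n\gamma^2\le T/(100m^3)\le\kappa/100$, the claim gives $\Lambda\le(1+q)^{1/10}$. In particular,

$$\Lambda\le\min\{k,\ T^{1/10},\ 2d_*/k\}.$$

This proves the first condition in (B.3). For the second, (1) gives

$$k\Lambda\gamma^2\le2d_*\gamma^2\le d_*(\kappa/T)^{2/3}\le d_*^{5/3}T^{-2/3}=R^2.$$

For the third, $n\gamma^2\le2\mathcal E/m\le2^{-15}\mathcal E$, and $\Lambda\le T^{1/10}\le2^{-15}\mathcal E$ for large $T$. Inequality (B.7) now proves Theorem 6 for $d\ge5$.

### B.6 Dimensions $d\le4$

Here $\rho\le CT^{1/3}$, so the claim follows from Anonymous (2026, Theorem 6). We include a short proof for completeness.

Take $m=\lfloor T^{1/3}\rfloor$ and anchors $a_i=\frac14+2i\gamma$ for $0\le i<m$. Cycle through the cells, with all context coordinates after the first equal to zero. For large $T$, each cell has between $m^2$ and $2m^2$ visits.

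The sums $X_j=\sum_{t:\,i_t=j}\xi_t$ are independent, with $\mathbb EX_j^2\in[3m^2/16,\,m^2/2]$ and $\mathbb EX_j^4\le Cm^4$. Hölder's inequality gives $\mathbb E|X_j|\ge2c_1m$ for an absolute $c_1>0$. By Chebyshev's inequality, $\sum_j|X_j|\ge c_1m^2$ with probability at least $7/8$.

Fix $\alpha\in(0,1]$ and let $\sigma_j\in\{\pm1\}$ be the sign of $X_j$. The comparator $f_j(x)=\frac12+\frac12x^{(1)}+\alpha\gamma\sigma_j$ has parameter norm at most one. It gives (B.1) with $g_t=\gamma\sigma_{j_t}$.

For every fixed sign vector, $\gamma|\sigma_{i_t}-\sigma_{j_t}|\le2|e_t|$. Apply (B.2) with $\eta=1/(4\alpha^2)$ and take a union bound over the $2^m$ sign vectors. With probability at least $7/8$,

$$2\alpha\gamma\sum_t(\sigma_{i_t}-\sigma_{j_t})\xi_t\le B/2+4\alpha^2(m+3).$$

Also, (B.2) with $\eta=1$ gives $2\sum_te_t\xi_t\le B/2+3$ with probability at least $7/8$. We have $\sum_t\sigma_{i_t}\xi_t=\sum_j|X_j|$ and $T\gamma^2\le m$. Hence, with probability at least $5/8$,

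$$\mathrm{SReg}_T\ge c_1\alpha m/10-\alpha^2(5m+12)-3.$$

A sufficiently small absolute $\alpha$ makes this at least $cT^{1/3}$. This completes the proof of Theorem 6. □

### B.7 Proof of Corollary 8

The upper bounds follow from Theorem 4(b), integration of its tail, and $\mathrm{SReg}_T\le T$. Theorem 6 and nonnegativity give $\mathcal V\ge c\rho/2$ and $\mathcal Q_\delta\ge c\rho$.

Apply Proposition 7 with $n=\min\{T,\lceil\log_2(1/\delta)\rceil-1\}$. Then $2^{-n}>\delta$, so

$$\mathcal Q_\delta\ge n/4\ge\tfrac18\min\{T,\log_2(1/\delta)\}.$$

The larger of the two lower bounds on $\mathcal Q_\delta$ has the claimed order. The upper bounds allow adaptive adversaries and the lower bounds use oblivious ones, so the result holds in both models. □
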